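\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A short proof of the all-defection convergence theorem\\ for coevolving opinions and actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper gives an elementary proof of the convergence theorem of Davidson, Zino, Cao, and Ye for a Public Goods Game coupled with opinion dynamics. The theorem concerns best-responding players who have no prejudice, break ties by defecting, and each revise at least once in every $T$ timesteps. It states that if every player's cost of cooperating reaches an explicit threshold, then all trajectories converge to the all-defection consensus. We derive it from the payoff function by completing one square and making one induction on time. No potential function, matrix theory, or analysis of equilibria is involved. The argument also gives a geometric rate, and it does not need the original hypothesis that the network is undirected and connected.
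\end{abstract}

\section{Introduction}\label{sec:intro}

In a social dilemma, a group does best when its members cooperate, while each member does best by defecting. People also discuss what ought to be done, and they prefer to act as they believe. It is therefore natural to ask when the exchange of opinions can sustain cooperation, and when cooperation must disappear however the population starts.

A game-theoretic framework in which actions and opinions are revised together was developed for coordination games in~\cite{aghbolagh}, and carried over to anti-coordination in~\cite{liang}. Davidson, Zino, Cao, and Ye~\cite{davidson} applied it to social dilemmas by coupling a Public Goods Game (PGG) with the Friedkin--Johnsen model~\cite{friedkin}. Their main result~\cite[Theorem~2]{davidson} treats players without prejudice, on an undirected connected network, who each revise at least once in every $T$ timesteps. If cooperating is costly enough for every player, in the sense of \eqref{eq:condition} below, then everyone defects from time $T$ onwards and all opinions tend to zero.

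The proof in~\cite{davidson} first computes the full best response through a discriminant. Once the actions have settled, it introduces a potential function, using the symmetry of the network, and locates its maximum by $M$-matrix theory. It then passes to the limit in the potential and identifies the limiting state through a spectral radius argument. The same authors return to the theorem in~\cite[Proposition~3]{davidson2}, again for undirected connected networks, and with one active player per timestep. There it is reduced to a separate lemma, by which the opinions under any fixed action vector converge to a limit given by a matrix inverse, and a corollary that evaluates this limit.\footnote{Our comparison with~\cite{davidson2} rests on its main text. We were unable to consult the appendix in which that lemma is proved.}

Here, we take a more direct route, with two steps. First, we compare the best defecting strategy with the bare cost of contributing, so the best cooperating strategy and the discriminant never have to be computed. Second, we look back to each player's most recent revision. This settles the action and bounds the opinion at once, with no separate phase of fixed actions and no unknown limit to identify. The second step is the classical maximum-norm argument for asynchronous iterations, which goes back to Chazan and Miranker~\cite{chazan}; see Baudet~\cite{baudet} and Bertsekas and Tsitsiklis~\cite{bertsekas} for rates of convergence. The observation that \eqref{eq:condition} forces defection is from~\cite{davidson}, where the contraction factor used below also appears in the study of equilibria.

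The contribution of this paper is the resulting proof, which consists of Proposition~\ref{prop:BR}(i) and the induction in Theorem~\ref{thm:convergence}, and relies on no cited result. Under the other hypotheses of~\cite[Theorem~2]{davidson}, it applies to every row-stochastic weight matrix, covers simultaneous revisions, and gives an explicit rate. We also recover the equilibrium result~\cite[Theorem~1]{davidson}. Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} proves the two theorems, and Section~\ref{sec:conclusion} offers closing comments.

\section{The Model}\label{sec:model}

\subsection{Preliminaries}

The vectors of zeros and of ones are $\vect 0$ and $\vect 1$, and $\|\vect y\|_\infty=\max_i|y_i|$. The players $\mathcal V=\{1,\dots,n\}$ interact on a network whose weight matrix $\mat W$ is row-stochastic: $w_{ij}\geq0$ and $\sum_jw_{ij}=1$ for every $i$. Nothing else is assumed about $\mat W$.

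\subsection{Coevolutionary Model}

\subsubsection*{Coevolutionary Game}
We follow~\cite{davidson}. Player~$i$ has an action $x_i\in\{0,1\}$, where $0$ means defection and $1$ cooperation, and an opinion $y_i\in[0,1]$, which measures their support for cooperation. We write $z_i=(x_i,y_i)$ for their strategy and $\vect z=(\vect x,\vect y)$ for the state. In state $\vect z$, the payoff to player~$i$ from adopting $(a,s)\in\{0,1\}\times[0,1]$ is
\begin{align}\label{eq:payoff}
\pi_i(a,s;\vect z)={}&\alpha_i\bigg[\frac rn\Big(a+\sum_{j\neq i}x_j\Big)-a\bigg]\notag\\
&-\frac{\beta_i}{2}\sum_{j\in\mathcal V}w_{ij}(s-y_j)^2-\frac{\lambda_i}{2}(a-s)^2 .
\end{align}
The three terms represent a PGG with multiplier $r\in(1,n)$, social influence, and self-consistency. If $w_{ii}>0$, the summand $j=i$ compares $s$ with the current opinion $y_i$. This is the convention behind the update rule of~\cite{davidson}; see also~\cite[Section~2.2]{davidson2}.

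The general model in~\cite{davidson} has a further term for attachment to a prejudice. It is absent from \eqref{eq:payoff} because both theorems of~\cite{davidson} assume the following.

\begin{assumption}\label{a:weights}
No player is attached to a prejudice, and the weights $\alpha_i,\beta_i,\lambda_i$ of each player lie in $(0,1)$ and sum to $1$.
\end{assumption}

\subsubsection*{Player Dynamics}
At time $t=0,1,2,\dots$, the players in a set $\mathcal R(t)\subseteq\mathcal V$ are active. An active player~$i$ takes for $z_i(t+1)$ a maximiser of $\pi_i(\cdot,\cdot\,;\vect z(t))$, choosing one with $a=0$ whenever such a maximiser exists. The other players keep their strategies. An \emph{equilibrium} is a state in which no player would change strategy if active.

\begin{assumption}\label{a:revision}
There is an integer $T\geq1$ such that every player is active at least once in any $T$ consecutive timesteps.
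\end{assumption}

We use the abbreviations
\begin{equation*}
c_i=\alpha_i\Big(1-\frac rn\Big),\qquad
q_i=\frac{\beta_i}{\beta_i+\lambda_i},\qquad
q=\max_{i\in\mathcal V}q_i .
\end{equation*}
Thus $c_i>0$ is the net cost of cooperating, and $0<q<1$. The threshold condition of~\cite{davidson} is
\begin{equation}\label{eq:condition}
\frac{\beta_i\lambda_i}{\beta_i+\lambda_i}\leq2\alpha_i\Big(1-\frac rn\Big),
\end{equation}
that is, $\lambda_iq_i\leq2c_i$.

The next result, proved in the Appendix, is all that we need to know about best responses. Only part (i) is used for convergence.

\begin{proposition}\label{prop:BR}
Under Assumption~\ref{a:weights}, let player~$i$ be active in state $(\vect x,\vect y)$, and put $m=\sum_jw_{ij}y_j\in[0,1]$.
\begin{itemize}
\item[(i)] If $\lambda_iq_im^2\leq2c_i$, the player adopts $(0,q_im)$. In particular, this happens in every state if \eqref{eq:condition} holds for~$i$.
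\item[(ii)] If $m=1$ and $\lambda_iq_i>2c_i$, the player adopts $(1,1)$.
\end{itemize}
\end{proposition}

\begin{remark}
In~\cite{davidson} the dynamics are also written in closed form. An active player adopts $(a,\,q_im+(1-q_i)a)$, where $a=1$ if $\delta_i=\lambda_iq_i(m-\frac12)-c_i$ is positive and $a=0$ otherwise. If that rule is taken as the definition, Proposition~\ref{prop:BR} is immediate, because $m-\frac12\leq\frac12m^2$, with equality at $m=1$.
\end{remark}

\section{Main Results}\label{sec:results}

We treat the equilibria first and convergence second. The two proofs are independent of each other.

\subsection{Classification of Equilibria}

The following is~\cite[Theorem~1]{davidson}.

\begin{theorem}\label{thm:equilibria}
Let Assumption~\ref{a:weights} hold. Then $(\vect0,\vect0)$ is an equilibrium. If \eqref{eq:condition} holds for every player, there is no other. If \eqref{eq:condition} fails for every player, then $(\vect1,\vect1)$ is also an equilibrium.
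\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:BR}(i) with $m=0$, and the last is Proposition~\ref{prop:BR}(ii). If \eqref{eq:condition} holds for every player, then by Proposition~\ref{prop:BR}(i) any equilibrium has $\vect x=\vect0$ and $\|\vect y\|_\infty\leq q\|\vect y\|_\infty$. Hence $\vect y=\vect0$.
\end{proof}

\subsection{Convergence}

We now prove~\cite[Theorem~2]{davidson}, with a rate added and without its requirement that $\mat W$ be symmetric and irreducible.

\begin{theorem}\label{thm:convergence}
Let Assumptions~\ref{a:weights} and~\ref{a:revision} hold, and let every player satisfy \eqref{eq:condition}. From any initial state, $\vect x(t)=\vect0$ for all $t\geq T$, and
\begin{equation}\label{eq:rate}
\|\vect y(t)\|_\infty\leq q^{\lfloor t/T\rfloor}\|\vect y(0)\|_\infty
\quad\text{for all }t\geq0 .
\end{equation}
In particular, $\vect y(t)\to\vect0$ as $t\to\infty$.
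\end{theorem}

\begin{proof}
We use strong induction on $t$. Fix a player~$i$. If $i$ has not been active before time $t$, then $t<T$ and $y_i(t)=y_i(0)$, so the claim holds for this player.

Otherwise, let $\tau<t$ be the last time at which $i$ was active. Then $z_i(t)=z_i(\tau+1)$, and $t\leq\tau+T$ by Assumption~\ref{a:revision}. Proposition~\ref{prop:BR}(i) and \eqref{eq:rate} at time $\tau$ give $x_i(t)=0$ and
\begin{align*}
0\leq y_i(t)=q_i\sum_{j\in\mathcal V}w_{ij}y_j(\tau)
&\leq q^{1+\lfloor\tau/T\rfloor}\|\vect y(0)\|_\infty\\
&\leq q^{\lfloor t/T\rfloor}\|\vect y(0)\|_\infty .\qedhere
\end{align*}
\end{proof}

\begin{remark}
The bound in \eqref{eq:rate} can be attained for every $\mat W$ and $T$. In the setting of the theorem, let all $q_i$ equal $q$ and let $\vect y(0)=\vect1$. Activate everyone at times $T-1,2T-1,\dots$ and nobody in between. Then $\vect y(t)=q^{\lfloor t/T\rfloor}\vect1$.
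\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{a:weights} and \eqref{eq:condition}, a revising player defects and adopts an opinion that is at most $q$ times the largest one present. When every player revises within each window of $T$ timesteps, this fact alone yields the convergence theorem of~\cite{davidson}. The network enters only through an average, which explains why symmetry and connectivity can be dropped. The argument does not address the conjecture in~\cite{davidson} that every trajectory converges even when \eqref{eq:condition} fails.

\appendix

\textit{Proof of Proposition~\ref{prop:BR}:}
Since $\sum_jw_{ij}=1$, the difference $\sum_jw_{ij}(s-y_j)^2-(s-m)^2$ does not depend on $s$. Maximising \eqref{eq:payoff} is therefore the same as minimising
\begin{equation*}
L(a,s)=2c_ia+\beta_i(s-m)^2+\lambda_i(a-s)^2 .
\end{equation*}
Every cooperating strategy has $L(1,s)\geq2c_i$. For defecting strategies, completing the square gives
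\begin{equation*}
L(0,s)=(\beta_i+\lambda_i)(s-q_im)^2+\lambda_iq_im^2 ,
\end{equation*}
whose minimum $\lambda_iq_im^2$ is attained only at $s=q_im\in[0,1]$.

In case (i), this minimum is at most $2c_i$. Since ties go to defection, the player adopts $(0,q_im)$.

In case (ii), this minimum exceeds $2c_i$, while $L(1,s)=2c_i$ exactly when $s=1$. The player therefore adopts $(1,1)$.\hfill$\square$

\end{document}
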